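# Random Projection with Bounded Sensitivity and No Bias for Private Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the privacy gain of random projection in over-the-air federated learning (FL) can hold for every projection matrix, rather than with high probability, while the gradient estimate stays exactly unbiased. The clients share a public $r\times d$ matrix with a parameter server (PS), which decodes with its transpose. We show that the least possible sensitivity is the reciprocal of a Khinchin constant of the matrix ensemble, and we bound this constant sharply. For independent, symmetric, isotropic unit columns of any sparsity, compression inflates the sensitivity by at most $(1-(1-1/\sqrt2)/r)^{-1}$, with equality for CountSketch. In high dimension no ensemble does better than $1+1/(4r)+O(r^{-2})$, whereas the linear encoder needs $\sqrt{d/r}$. We also construct exactly unbiased encoders that approach the optimum and, for CountSketch, run in expected time linear in $d$. The resulting privacy guarantee has no projection failure probability, needs no lower bound on $r$, and holds even if the PS chooses the matrices.

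## I. Introduction

In over-the-air FL, clients transmit simultaneously and the wireless channel adds their updates. Channel noise and artificial noise then provide differential privacy [2]. Sonee, Rini and Huang [1] observed that projecting the gradients from $d$ to $r$ dimensions concentrates a fixed noise budget on fewer coordinates. Their scheme, DPRP-FedSGD, thereby reduces the privacy loss by a factor of order $\sqrt{r/d}$.

This gain holds with high probability over a matrix that is independent of the gradient. Every fixed sign matrix, normalized as in [1], stretches some gradient by at least $\sqrt{d/r}$, which cancels the gain. The guarantee is therefore lost if the PS chooses the seed, or sees it before choosing the model. Clipping the projected vector restores privacy but biases the estimate. We determine the price of having neither defect.

#### Literature Review

The analysis in [1] multiplies the squared sensitivity by $1+8s\sqrt{\ln(1/\delta')/r}$ for $r\ge\ln(1/\delta')$, where $s$ is a sparsity parameter and $\delta'$ is a failure probability per iteration. Chen et al. [3] clip a sparse sketch and accept the bias. Asi et al. [4] normalize the projected vector. For a Haar rotation, applied in time $O(rd)$, the resulting bias is a scalar factor and can be divided out, as in the one-dimensional randomizer of [5]. For their $O(d\log d)$ Hadamard transform they bound the bias by $O(\log d/\sqrt r)$ and give nearly unbiased variants.

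A scalar correction of clipping is also used for sparse vectors in [6]. It cannot work for general inputs: for two random signs $a$ and $v=(2,1)$, we have $\mathbb E[a\,\mathrm{sign}\langle a,v\rangle]=(1,0)$. Kashin representations [7] give bounded unbiased encoders [8], [9], at the cost of a constant factor.

The scalar inequality behind our bound is Szarek's [10], and we adapt its spectral proof by Latała and Oleszkiewicz [11]. Sharp analogues are known for rotation-invariant vectors [12] and for sparse scalar variables [13]. The duality between Khinchin inequalities and bounded representations is classical, as is the method of truncating and iterating on the residual [7], [14]. We combine that method with random truncation of a series [15] and with Huber's Bernoulli factory [16].

#### Contributions

We (i) characterize the optimal sensitivity for every matrix ensemble, and (ii) prove a sharp bound for all ensembles with independent, symmetric, isotropic unit columns. One nonzero entry per column turns out to be almost as good as a Haar rotation.

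We then (iii) give fast, exactly unbiased encoders. The main step is an estimator of the bias that is itself unbiased and *always* has norm at most $1/(\sqrt3\,r)$. To our knowledge, no earlier encoder combines exact unbiasedness, a sure sensitivity factor $1+o(1)$, and expected time $O(d)$. Finally, we (iv) find the asymptotically optimal sensitivity when only $m$ matrices are available.

#### Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. For a standard Gaussian vector $\nu\in\mathbb R^k$, put
$$c_k=\mathbb E\|\nu\|/\sqrt k=1-1/(4k)+O(k^{-2}).$$
Throughout, $1\le r\le d$. Running times count real arithmetic operations and random draws.

## II. Preliminaries

### A. Federated Stochastic Gradient Descent (FedSGD)

The $n$ clients minimize the average $F$ of their local losses. We assume that $F$ is $L$-smooth and $\lambda$-strongly convex. Models lie in a closed convex set $\mathcal W$ that contains the unconstrained minimizer $w^*$ and on which the local gradients $g_i$ have norm at most $L$.

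At iteration $t$ the PS takes a step of size $1/(\lambda t)$ along an unbiased estimate $-\hat g$ of $-\nabla F$ and projects onto $\mathcal W$. If $\mathbb E\|\hat g\|^2\le V$ at every iteration, then by [17, Th. 1],
$$\xi(T):=\mathbb E F(w_T)-F(w^*)\le \frac{2LV}{\lambda^2T}.\tag{1}$$

### B. Dimensionality Reduction via Random Projection

A *random projection matrix* (RPM) is a random $A\in\mathbb R^{r\times d}$ with $\mathbb E A^{\mathsf T}A=I_d$. It is a *unit-column* RPM if its columns $a_1,\dots,a_d$ are independent and symmetric, with
$$\|a_j\|=1,\qquad \mathbb E\,a_ja_j^{\mathsf T}=I_r/r .$$

The main examples have $k$ independent entries $\pm1/\sqrt k$ at uniformly random positions in each column [18]. The case $k=r$ is the Rademacher RPM of [1], and $k=1$ is CountSketch [19].

The Achlioptas RPM of [1] has independent entries, equal to $\pm\sqrt{s/r}$ with probability $1/(2s)$ each and to zero otherwise. Its columns have random norms when $s>1$.

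### C. Differential Privacy

As in [1], [2], local differential privacy (LDP) compares the views of the PS when one client's dataset is replaced and all clients follow the protocol. We use $\rho$-zCDP, which requires the Rényi divergence of each order $\beta>1$ between the two views to be at most $\beta\rho$.

Three facts from [20] are needed.

- Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $\Delta$ gives $\rho=\Delta^2/(2\sigma^2)$.
- The parameters $\rho$ add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy for every $\delta\in(0,1)$.

### D. MAC AirComp

Over-the-air computation (AirComp) uses a multiple-access channel (MAC). After phase compensation, the PS receives $y=\sum_i|h_i|x_i$ plus $\mathcal N(0,I_r)$ noise, where $\mathbb E\|x_i\|^2\le P_i$. We take the gains to be static and write $\kappa_i=P_i|h_i|^2$ and $\kappa_{\min}=\min_i\kappa_i>0$.

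## III. Problem Formulation and Proposed Approach

We keep the public matrix and the transpose decoder of [1], and replace $Ag$ by an *encoder* $f(g,A)\in\mathbb R^r$, which may use private randomness. It is *unbiased* if
$$\mathbb E\,A^{\mathsf T}f(g,A)=g\qquad\text{for all }g .$$
It is *$b$-bounded* if $\|f(g,A)\|\le b\|g\|$ for every $g$, every matrix $A$ and every outcome of the private randomness.

A $b$-bounded encoder has sensitivity at most $2bL$, compared with $2L$ for the uncompressed gradient. The problem is to find the smallest $b$ compatible with unbiasedness, and to approach it efficiently.

### A. Bounded-Projection FedSGD Scheme

**RPM construction:** A fresh unit-column RPM $A$ is shared at each iteration. Put $\theta=1/(\sqrt3\,r)$.

**Correction step:** The following private subroutine maps a unit vector $v$ to a random vector $q(v)$.

1. Draw an independent copy $A'$ of $A$, with columns $a'_j$. Put $u_j=A'v-v_ja'_j$.
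2. If $u_j=0$, put $t_j=0$. Otherwise draw fresh copies $a$ of the $j$th column until one is accepted, accepting each with probability $\langle a,u_j\rangle^2/\|u_j\|^2$. With the accepted $a$, put
$$t_j=\frac{4\|u_j\|^2}{(1+v_j^2+\|u_j\|^2)^2-4v_j^2\langle a,u_j\rangle^2}.$$
3. With $\bar t=\sum_jv_j^2t_j$, return $q(v)_j=v_j(t_j-\bar t/2)/r$.

**Gradient projection:** Start from $p=g$. Toss a coin with heads probability $\theta$ until it shows tails. After each head, replace $p$ by $\|p\|\,q(p/\|p\|)/\theta$. Then output
$$f(g,A)=\frac1{1-\theta}\cdot\frac{2\|p\|^2}{\|p\|^2+\|Ap\|^2}\,Ap .\tag{2}$$
If $p=0$ at any stage, output $0$.

**AirComp:** Given a $b$-bounded encoder, such as (2), client $i$ sends
$$x_i=\frac{\sqrt{\gamma_iP_i}}{bL}f(g_i,A)+\sqrt{\frac{\zeta_iP_i}{r}}\,m_i,\qquad m_i\sim\mathcal N(0,I_r).$$
The power fractions are those of [1], namely $\gamma_i=\kappa_{\min}/\kappa_i$ and $0\le\zeta_i\le1-\gamma_i$. The PS observes
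$$y=\frac{\sqrt{\kappa_{\min}}}{bL}\sum_if(g_i,A)+\mathcal N(0,\sigma^2I_r),\qquad \sigma^2=1+\sum_i\frac{\zeta_i\kappa_i}{r},\tag{3}$$
and sets $\hat g=bL\,A^{\mathsf T}y/(n\sqrt{\kappa_{\min}})$.

## IV. Main Results

Sec. IV-A determines the optimal sensitivity, approaches it efficiently and derives the LDP guarantee. Sec. IV-B bounds the optimality gap. Sec. IV-C treats short seeds.

### A. Sensitivity and LDP analysis

Define the *Khinchin constant* of an RPM by
$$K(A)=\min_{\|v\|=1}\mathbb E\|Av\|\in(0,1].$$

**Theorem 1.** *Every RPM has an unbiased $1/K(A)$-bounded encoder. Conversely, every unbiased encoder has sensitivity at least $2/K(A)$ on the unit ball, in the worst case over matrices. Moreover $K(A)\le c_r/c_d$, with equality for the scaled Haar projection.*

*Proof:* See Appendix A. ∎

Thus, as $d\to\infty$, every RPM needs $b\ge1/c_r-o(1)$, where $1/c_r=1+1/(4r)+O(r^{-2})$. The next result shows that all unit-column RPMs come close to this limit.

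**Theorem 2.** *Every unit-column RPM satisfies*
$$\mathbb E\|Av\|\ \ge\ \Big(1-\frac{1-1/\sqrt2}{r}\Big)\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{4}$$
*For every $r$ and every $d\ge2$, equality holds for CountSketch at $v=(1,1,0,\dots,0)$.*

*Proof:* See Appendix B. ∎

For $r=1$, (4) is Szarek's inequality. In $r$ dimensions the worst-case deficit is exactly the scalar deficit divided by $r$.

**Remark 1.** Fixing the column norms matters. For the Achlioptas RPM, taking $v$ to be a coordinate vector gives $K(A)\le\mathbb E\sqrt{s\,\mathrm{Bin}(r,1/s)/r}$. When $s=r\to\infty$, this tends to $\mathbb E\sqrt{\mathrm{Poisson}(1)}\approx0.773$. CountSketch has the same expected number of nonzero entries, yet its constant tends to $1$.

The encoder in Theorem 1 comes from a compactness argument. The following encoders are efficient.

**Theorem 3.** *(a) For every unit-column RPM, the encoder (2) is unbiased and $(1-1/(\sqrt3\,r))^{-1}$-bounded. It draws fewer than $3d$ private columns in expectation. For the $k$-sparse RPMs of Sec. II-B, its expected running time is $O(kd)$.*

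*(b) Let the RPM $A$ have independent symmetric columns of squared norm at most $s$. Given $0<K_0\le K(A)$ and $0<\eta\le K_0/4$, there is an unbiased $(K_0-2\eta)^{-1}$-bounded encoder whose expected cost is that of drawing and applying $O(s^3/(K_0\eta^5))$ matrices.*

*Proof:* See Appendix C. ∎

Part (b) covers the Rademacher and Achlioptas RPMs of [1]. For CountSketch, Theorem 2 supplies $K_0=K(A)$, so the optimum can be approached to any fixed accuracy in expected time $O(d)$.

**Theorem 4.** *Let the clients use a $b$-bounded encoder, and put $\rho=2\kappa_{\min}/\sigma^2$. Even if the PS chooses all matrices and all models in $\mathcal W$ adaptively, $T$ iterations are $T\rho$-zCDP for each client. They are therefore $(T\rho+2\sqrt{T\rho\ln(1/\delta)},\delta)$-LDP for every $\delta\in(0,1)$.*

*Proof:* Fix the history, the current matrix and the private randomness of the encoders. Replacing one dataset moves the mean of (3) by at most $2\sqrt{\kappa_{\min}}$, so the iteration is $\rho$-zCDP. Averaging over the private randomness preserves this bound, because Rényi divergence is jointly quasi-convex. Composition completes the proof. ∎

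Each iteration has the Gaussian-mechanism guarantee of [1] with the projection's distortion factor replaced by $1$ and its failure probability by $0$. This holds for every $r\ge1$.

### B. Convergence analysis

**Theorem 5.** *With independent unit-column RPMs and an unbiased $b$-bounded encoder,*
$$\xi(T)\le\frac{2L^3b^2}{\lambda^2T}\Big[\Lambda+\frac{2d}{n^2\rho}\Big],\qquad \Lambda=\frac dr+\sqrt{\frac{2d\ln r}{r}}+\frac{\ln r}{3}.\tag{5}$$

*Proof:* The estimate $\hat g$ is unbiased. The noise in (3) is centered and independent of the other terms, and $\|A\|_F^2=d$. Hence
$$\mathbb E\|\hat g\|^2\le b^2L^2\,\mathbb E\|A\|^2+\frac{b^2L^2d\sigma^2}{n^2\kappa_{\min}}.$$

The matrix Bernstein inequality [21, Th. 6.6.1] states that independent centered symmetric $r\times r$ matrices $S_j\preceq I$ satisfy
$$\mathbb E\lambda_{\max}\Big(\sum_jS_j\Big)\le\sqrt{2\Big\|\sum_j\mathbb ES_j^2\Big\|\ln r}+\frac{\ln r}3 .$$
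Take $S_j=a_ja_j^{\mathsf T}-I/r$, for which $\mathbb ES_j^2\preceq I/r$. This gives $\mathbb E\|A\|^2\le\Lambda$. Now apply (1). ∎

**Remark 2.** The noise contribution to $\mathbb E\|\hat g\|^2$ is exactly $b^2$ times that of the uncompressed Gaussian mechanism at the same $\rho$. We call $b^2$ the *noise factor*.

**Remark 3.** The encoder also applies to the problem of [4]. Let $R$ be an unbiased $\epsilon$-private local randomizer on the unit ball of $\mathbb R^r$, with second moment at most $V$. Then $g\mapsto bA^{\mathsf T}R(f(g,A)/b)$ is $\epsilon$-private for every $A$. It is exactly unbiased on the unit ball of $\mathbb R^d$ and has second moment at most $b^2\Lambda V$.

For the encoder (2), $b^2\Lambda=(1+o(1))d/r$ when $r\to\infty$ and $r\ln r=o(d)$. This matches the factor for a Haar rotation, in expected time $O(d)$ with CountSketch. It does use fully independent public columns, whereas the Hadamard construction of [4] has a short seed.

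### C. Number of seeds

**Theorem 6.** *Let $mr>d$, and let $K_m$ be the supremum of $K(A)$ over RPMs taking at most $m$ values. Then*
$$\sqrt{1-\frac d{mr}}-\frac2{\sqrt r}\ \le\ K_m\ \le\ \sqrt{1-\frac d{mr}+\frac1m}.$$

*Proof:* See Appendix D. ∎

If $r,m\to\infty$ with $d/(mr)$ fixed, the optimal noise factor tends to $(1-d/(mr))^{-1}$. A partition into $d/r$ orthogonal blocks has noise factor $d/r$, while twice as many suitable matrices reduce it to about $2$. The lower bound is an existence statement. It uses a random embedding of $\ell_2$ into $\ell_1(\ell_2)$, of the kind studied in [7], [22].

## V. Numerical Results

Table I evaluates the noise factors above. The first row is the factor in [1, Th. 2] with $s=1$ and the value $\delta'=5\times10^{-5}$ used there. The other rows concern guarantees that hold for every matrix.

**Table I. Noise factor versus reduced dimension**

| | $r=1$ | $r=4$ | $r=10$ | $r=100$ | $r=1000$ |
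|---|---|---|---|---|---|
| Linear encoder, bound of [1] | 80.2 | 20.8 | 8.96 | 3.52 | 1.80 |
| Encoder (2) | 5.60 | 1.366 | 1.126 | 1.012 | 1.0012 |
| CountSketch, optimal encoder | 2.00 | 1.164 | 1.061 | 1.006 | 1.0006 |
| Limit for any RPM, $d\to\infty$ | 1.57 | 1.132 | 1.051 | 1.005 | 1.0005 |

Our bound on the projection term is somewhat larger than that of [1]. For $d=10^4$ and $r=100$, the encoder (2) gives $b^2\Lambda\approx133$, against $101$. Thus (5) improves the convergence bound when the noise term dominates, that is, under strict privacy.

## VI. Conclusion

The privacy gain of random projection can be made to hold for every matrix without biasing the gradient. For unit-column RPMs the optimal noise factor is at most $(1-(1-1/\sqrt2)/r)^{-2}$, and this bound is attained by CountSketch. An explicit encoder has about twice this excess for large $r$, at the expected cost of a constant number of projections. Our converses concern the sensitivity of encoders under the transpose decoder, and do not address nonlinear decoders.

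## Appendix A: Proof of Theorem 1

Write $K=K(A)$ and $N(v)=\mathbb E\|Av\|$.

*Existence.* The measurable maps $\phi$ from matrices to the unit ball of $\mathbb R^r$ form a convex, weakly compact subset of $L^2$. Their image
$$\mathcal Z=\{\mathbb EA^{\mathsf T}\phi(A)\}\subset\mathbb R^d$$
is therefore convex and compact. Its support function is
$$\sup_\phi\mathbb E\langle Av,\phi(A)\rangle=N(v)\ge K\|v\|,$$
so $\mathcal Z$ contains the ball of radius $K$.

For $g\neq0$, let $\phi_g$ be the map of least $L^2$ norm with $\mathbb EA^{\mathsf T}\phi_g(A)=Kg/\|g\|$, taking a version with values in the unit ball everywhere. Then $f(g,A)=\|g\|\phi_g(A)/K$, with $f(0,A)=0$, is unbiased and $1/K$-bounded.

*Converse.* Let $v$ be a unit vector with $N(v)=K$. Let $\bar f$ be the average of an unbiased encoder over its private randomness. Then
$$2=\mathbb E\langle Av,\bar f(v,A)-\bar f(-v,A)\rangle\le K\operatorname*{ess\,sup}_A\|\bar f(v,A)-\bar f(-v,A)\| .$$
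Averaging cannot increase the largest distance between outputs, so the sensitivity is at least $2/K$.

*Universal bound.* Let $\nu\in\mathbb R^d$ be standard Gaussian, and let $\sigma_1,\dots,\sigma_r$ be the singular values of a fixed $A$. The quantity
$$\mathbb E_\nu\|A\nu\|=\mathbb E\Big(\sum_{l\le r}\sigma_l^2\nu_l^2\Big)^{1/2}$$
is symmetric and concave in $(\sigma_l^2)$. It is thus at most its value when all $\sigma_l^2$ equal their average, which is $c_r\|A\|_F$. Since $\mathbb E\|A\|_F^2=d$,
$$Kc_d\sqrt d\le\mathbb EN(\nu)\le c_r\sqrt d .$$
For $\sqrt{d/r}$ times $r$ rows of a Haar orthogonal matrix, $N$ is constant on the sphere and all singular values equal $\sqrt{d/r}$. Equality then holds throughout. ∎

## Appendix B: Proof of Theorem 2

Let $\|v\|=1$, and let $\varepsilon_1,\dots,\varepsilon_d$ be independent random signs, independent of $A$. By symmetry of the columns, $\|Av\|$ has the same law as
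$$Q=\Big\|\sum_j\varepsilon_jv_ja_j\Big\| .$$
For fixed $A$ we have $\mathbb E_\varepsilon Q^2=1$. Put $U=\mathrm{Var}_\varepsilon Q$, so that $\mathbb E_\varepsilon Q=\sqrt{1-U}$.

Let $D_jQ$ be half the change in $Q$ when $\varepsilon_j$ is flipped. In terms of Walsh coefficients,
$$\sum_j\mathbb E_\varepsilon(D_jQ)^2=\sum_{S\subseteq[d]}|S|\,\hat Q(S)^2 .$$
Since $Q$ is even in $\varepsilon$, its coefficients with $|S|=1$ vanish. Therefore
$$U\le\frac12\sum_j\mathbb E_\varepsilon(D_jQ)^2.\tag{6}$$

Put $u=\sum_{l\ne j}\varepsilon_lv_la_l$. If $u=0$, then $D_jQ=0$. Otherwise the triangle inequality gives
$$|D_jQ|=\frac{2|v_j\langle a_j,u\rangle|}{\|u+v_ja_j\|+\|u-v_ja_j\|}\le|v_j|\,\Big|\Big\langle a_j,\frac u{\|u\|}\Big\rangle\Big| .$$
This has two consequences. First, $(D_jQ)^2\le v_j^2$ always. Second, $\mathbb E(D_jQ)^2\le v_j^2/r$, because $a_j$ is isotropic and independent of $u$. By (6),
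$$0\le U\le\frac12,\qquad \mathbb EU\le\frac1{2r}.$$

On $[0,1/2]$, the concave function $\sqrt{1-U}$ lies above its chord $1-2(1-1/\sqrt2)U$. Taking expectations proves (4).

For CountSketch, take $v=(1,1,0,\dots,0)/\sqrt2$. With probability $1-1/r$ the first two columns are orthogonal, and $\|Av\|=1$. Otherwise $\|Av\|$ is $0$ or $\sqrt2$ with equal probability. This gives equality in (4). ∎

## Appendix C: Proof of Theorem 3

Both parts use the following lemma.

**Lemma 1.** *Let $\phi$ map $\mathbb R^r$ into its unit ball, and put $H(v)=\mathbb EA^{\mathsf T}\phi(Av)$. Let $\alpha>0$ and $0<\theta<1$. Suppose that for each unit vector $v$ one can privately sample $q(v)$ with*
$$\mathbb Eq(v)=v-\alpha H(v),\qquad \|q(v)\|\le\theta\ \text{ always}.\tag{7}$$
*Put $p_0=g$ and $p_{l+1}=\|p_l\|q(p_l/\|p_l\|)/\theta$, using fresh randomness at each step. Let $J$ be independent of everything else, with $\Pr(J=l)=(1-\theta)\theta^l$ for $l\ge0$. Then*
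$$f(g,A)=\frac{\alpha}{1-\theta}\,\|p_J\|\,\phi\Big(\frac{Ap_J}{\|p_J\|}\Big)$$
*is unbiased and $\alpha/(1-\theta)$-bounded. Here zero vectors are mapped to zero. The expected number of calls to $q$ is at most $\theta/(1-\theta)$.*

*Proof:* By (7), $\|p_l\|\le\|g\|$ for all $l$, which gives boundedness. The $p_l$ are independent of $A$, so
$$\mathbb EA^{\mathsf T}f=\sum_{l\ge0}\theta^l\,\mathbb E\big[\alpha\|p_l\|H(p_l/\|p_l\|)\big]=\sum_{l\ge0}\theta^l(\mathbb Ep_l-\theta\,\mathbb Ep_{l+1})=g .$$
Finally, $\mathbb EJ=\theta/(1-\theta)$. ∎

### Part (a)

The encoder (2) is that of Lemma 1 with $\alpha=1$ and $\phi(z)=2z/(1+\|z\|^2)$. We verify (7).

*A formula for the bias.* Fix a unit vector $v$ and put
$$z=Av,\quad u_j=z-v_ja_j,\quad b_j=\langle a_j,u_j\rangle,\quad B_j=1+v_j^2+\|u_j\|^2 .$$
Since $\|a_j\|=1$, we have
$$\omega:=\frac2{1+\|z\|^2}=\frac2{B_j+2v_jb_j}\quad\text{for every }j,\qquad \sum_jv_jb_j=\|z\|^2-1 .$$

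Replacing $a_j$ by $-a_j$ preserves the law of $A$, fixes $B_j$ and negates $b_j$. Averaging over this flip gives
$$\mathbb E[b_j\omega]=-v_j\beta_j,\qquad \beta_j:=\mathbb E\frac{4b_j^2}{B_j^2-4v_j^2b_j^2}.$$
Also $\omega=1-\frac12(\|z\|^2-1)\omega$, and hence
$$\mathbb E\omega=1-\frac12\sum_lv_l\,\mathbb E[b_l\omega]=1+\frac12\sum_lv_l^2\beta_l .$$
Since $H(v)_j=\mathbb E[(b_j+v_j)\omega]$, we obtain
$$v_j-H(v)_j=v_j\Big(\beta_j-\frac12\sum_lv_l^2\beta_l\Big).\tag{8}$$

*The mean of $q(v)$.* The vector $u_j$ of the correction step has the same law as $u_j$ above. Given $u_j\ne0$, each candidate column is accepted with probability exactly $1/r$, by isotropy. The accepted column therefore has density $r\langle a,u_j\rangle^2/\|u_j\|^2$ with respect to the law of $a_j$. It follows that $\mathbb Et_j=r\beta_j$, since the event $u_j=0$ contributes zero to both sides. By (8), $\mathbb Eq(v)=v-H(v)$.

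*The norm of $q(v)$.* The denominator of $t_j$ is at least
$$B_j^2-4v_j^2\|u_j\|^2=4\|u_j\|^2+(1+v_j^2-\|u_j\|^2)^2 ,$$
so $0\le t_j\le1$. Consequently,
$$r^2\|q(v)\|^2=\sum_jv_j^2t_j^2-\frac34\bar t^{\,2}\le\bar t-\frac34\bar t^{\,2}\le\frac13 .$$
This proves (7) with $\theta=1/(\sqrt3\,r)$.

*Cost.* One correction step draws at most $(r+1)d$ columns in expectation. The expected total is at most
$$\frac{\theta}{1-\theta}(r+1)d=\frac{r+1}{\sqrt3\,r-1}\,d<3d .$$
With $k$-sparse columns, $u_j$ and its norm are obtained from $A'v$ by an in-place update in $O(k)$ operations. Each candidate also costs $O(k)$. The final projection costs $O(kd)$.

### Part (b)

Take $\phi(z)=z/\max(\|z\|,\eta)$. This is the Euclidean projection of $z/\eta$ onto the unit ball, so it is monotone and $1/\eta$-Lipschitz. Put $M=s/\eta$, which is at least $4$.

For a unit vector $v$ and a private copy of the matrix, define $u_j$ as before and put
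$$w_j=\frac{\langle a_j,\ \phi(u_j+v_ja_j)-\phi(u_j-v_ja_j)\rangle}{2v_j}\in[0,M],\qquad W=\sum_jv_j^2w_j\in[0,M],$$
with $w_j=0$ if $v_j=0$. All the $w_j$ can be computed from $\|Av\|$, $A^{\mathsf T}Av$ and the column norms in $O(d)$ further operations.

Symmetry of $a_j$ gives $H(v)_j=v_j\mathbb Ew_j$. Since $\langle z,\phi(z)\rangle\ge\|z\|-\eta/4$,
$$\mathbb EW=\langle v,H(v)\rangle\ge K_0-\eta/4 .$$

We next replace $W$ by a variable with the same mean that is always at least $K_0-\eta$. Huber's theorem [16] states the following. Given $C>1$, $\tau>0$, and coins of unknown bias $\pi$ with $C\pi\le1-\tau$, one can sample $\chi\sim\mathrm{Bernoulli}(C\pi)$ exactly, using $O(C/\tau)$ coins in expectation.

Each fresh matrix yields a coin of bias $\pi=1-\mathbb EW/M$. Take
$$C=\Big(1-\frac{K_0-\eta}{M}\Big)^{-1}\in(1,4/3],$$
for which $C\pi\le1-3\eta/(4M)$. With $O(M/\eta)$ matrices in expectation we obtain
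$$W^*=M(1-\chi/C)\in\{K_0-\eta,\ M\},\qquad \mathbb EW^*=\mathbb EW .$$

Define $\hat H_j=v_j(w_j-W+W^*)$. Then $\mathbb E\hat H=H(v)$ and $\langle v,\hat H\rangle=W^*$. The component of $\hat H$ orthogonal to $v$ has norm at most $M$, so $\|\hat H\|^2\le2M^2$. Put
$$\alpha=\eta/M^2,\qquad \theta=1-\alpha(K_0-2\eta),\qquad q(v)=v-\alpha\hat H .$$
For every outcome,
$$\|q(v)\|^2\le1-2\alpha(K_0-\eta)+2\alpha^2M^2=1-2\alpha(K_0-2\eta)\le\theta^2 .$$

Lemma 1 now gives an unbiased $(K_0-2\eta)^{-1}$-bounded encoder. It makes at most $2M^2/(\eta K_0)$ calls to $q$ in expectation. The expected number of matrices is therefore $O(M^3/(\eta^2K_0))=O(s^3/(K_0\eta^5))$. ∎

## Appendix D: Proof of Theorem 6

*Upper bound.* The $\lceil d/r\rceil-1$ most probable matrices have fewer than $d$ rows in total, so they annihilate a common unit vector $v$. Their total probability is at least $(d/r-1)/m$. Since $\mathbb E\|Av\|^2=1$, the Cauchy–Schwarz inequality gives
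$$(\mathbb E\|Av\|)^2\le\Pr(Av\ne0)\le1-\frac d{mr}+\frac1m .$$

*Lower bound.* Let $K_1$ denote the claimed bound, which we may assume is positive. Put $k=mr-d$, and write $z\in\mathbb R^{mr}$ as blocks $z_1,\dots,z_m\in\mathbb R^r$. Define
$$S=\Big\{z:\ \|z\|=1,\ \sum_l\|z_l\|\le K_1\sqrt m\Big\}.$$
We show that some $d$-dimensional subspace misses $S$. This is trivial if $S$ is empty.

Otherwise, let $G$ be a $k\times mr$ standard Gaussian matrix and $\nu\in\mathbb R^{mr}$ a standard Gaussian vector. Gordon's inequality [23], valid for every nonempty closed subset of the sphere, gives
$$\mathbb E\min_{z\in S}\|Gz\|\ \ge\ c_k\sqrt k-\mathbb E\max_{z\in S}\langle\nu,z\rangle .\tag{9}$$
For $z\in S$,
$$\langle\nu,z\rangle\le\sum_l\|\nu_l\|\|z_l\|\le K_1\sqrt{mr}+\Big(\sum_l(\|\nu_l\|-c_r\sqrt r)^2\Big)^{1/2}.$$

The norm of a standard Gaussian vector has variance less than $1$. Hence
$$\mathbb E\max_{z\in S}\langle\nu,z\rangle\le K_1\sqrt{mr}+\sqrt m=\sqrt k-\sqrt m\le\sqrt k-1<c_k\sqrt k .$$
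By (9), the kernel of some $G$ misses $S$, and this kernel has dimension at least $d$.

Choose an isometry from $\mathbb R^d$ into the kernel, with row blocks $E_1,\dots,E_m$. Let $A$ be uniform on the matrices $\sqrt m\,E_l$. Then $\mathbb EA^{\mathsf T}A=I_d$, and every unit vector $v$ satisfies
$$\mathbb E\|Av\|=\frac1{\sqrt m}\sum_l\|E_lv\|>K_1 .$$
∎
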